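# Controller for Exact Incremental Input-to-State Stabilization of Unknown Accessible and Observable Systems from a Small Practical Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental input-to-state stability ($\delta$-ISS) makes trajectories driven by the same input converge to one another. For unknown systems it has been relaxed to a practical version ($\delta$-ISpS), in which an offset absorbs the model error. We show that a small offset can be removed without any further prior knowledge of the plant. Consider a compact family of smooth control-affine plants that satisfy the strong accessibility and observability rank conditions. Suppose one Lipschitz output feedback keeps every plant safe with a margin and makes it $\delta$-ISpS, with an offset below a threshold that is independent of the gains and settling time of that feedback. Then one time-periodic output feedback keeps every plant safe, respects the same input bounds, and makes it exponentially $\delta$-ISS. It agrees with the given feedback outside short, rare pulses. The plants may be underactuated, and the uncertainty need not be parametric or matched. The constants come from compactness and are not estimated. We apply the result to a manipulator with one motor.

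## 1 Introduction

An incrementally stable system forgets its initial state, so that its long-term motion is decided by its input alone. This property underlies synchronization and the construction of symbolic models. Its input-to-state form, $\delta$-ISS, was introduced in [1].

Controllers that enforce incremental stability have been obtained by backstepping [2], from control contraction metrics [3], and from data when the dynamics lie in the span of a known dictionary [4]. For nonparametric uncertainty, Sangeerth, Sundarsingh, Dey and Jagtap [5] combine a Gaussian process (GP) model with a control barrier function. Because the model is imperfect, they introduce $\delta$-ISpS, under which trajectories approach each other only up to an offset. Sangeerth, Ghosh and Jagtap [6] recently gave an explicit design with no offset. It requires a measured state, a known input matrix of full row rank, a star-shaped safe set, and a gain that dominates the Lipschitz constant of the model error. Such domination is in general unavailable when actuators are few or bounded. This leaves the question of whether the offset is then a real price of uncertainty.

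We prove that a small offset is not (Theorem 4.2). For any compact family of smooth, strongly accessible and observable control-affine plants, a common Lipschitz feedback that is safe with a margin and $\delta$-ISpS with a small offset can be turned into a common periodic controller that is safe and exponentially $\delta$-ISS. The drift, the input matrix and the output map may all be unknown. No normal form is assumed, and the linearization along the original trajectories may fail to be stabilizable. As a consequence, safe asymptotic stabilization of a compact convex set of constant set-points already yields a $\delta$-ISS regulator of any prescribed accuracy (Corollary 4.5).

The proof has three parts.

1. A copy of a model, restarted from a fixed state, locates the small cluster of possible states. A short pulse designed for that model sends the whole cluster to one point.
2. The model may be wrong. However, if it reproduces the measured output during the pulse, then the pulse contracts the true plant locally. A single trajectory thus certifies a property of its neighbours.
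3. Two trajectories may settle on different models and stay apart. We build a supervisor whose search separates trajectories only subexponentially, and which regularly gives them the same good model.

Several ingredients have a history. Inputs that make a system observable, or its linearization controllable, go back to Sussmann [7] and Sontag [8]. Sontag and Wang [9] obtain one input that is universal for identifying all analytic systems. Steering along such inputs is the idea of Coron's return method [10], and Coron [11] alternates observation and steering to stabilize a known plant. Proposition 3.3(ii) is an infinitesimal form of the uniqueness of minimal realizations [12]. Searching a finite list of controllers is due to Fu and Barmish [13], and cycling periodically through deadbeat controllers appears in [14]. These works do not give incremental estimates for an uncertain nonlinear plant. The certificate in part 2, the supervisor in part 3 and the resulting theorem are, as far as we know, new.

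**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_\infty$ the essential supremum norm, and $B(z,r)$ the closed ball. For compact $X$, put $X_r:=\{z: B(z,r)\subset X\}$. We write $A^\dagger$ for the Moore–Penrose inverse and $\mathrm{ReLU}(s):=\max\{s,0\}$. Lie derivatives and brackets are $L_Z\phi:=D\phi\,Z$ and $[Z,Z']:=DZ'Z-DZ\,Z'$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Smooth means $C^\infty$. Spaces of smooth maps carry a fixed metric for uniform convergence of each derivative on compact sets.

## 2 Incremental Input-to-State Stability, Practical and Exact

A plant $P=(f,g,h)$ is a system

$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$

with $f,g,h$ smooth on $\mathbb R^d$. The input set $U\subset\mathbb R^m$ is compact with nonempty interior. The designer knows only a family $\mathcal P$ that contains $P$.

Initial states lie in a compact set $X$, contained in a compact safe set $\mathcal C$. As in [5], the controller receives an external input $\upsilon$ with values in a compact set $W$. It ranges over a nonempty class $\mathcal V$ of measurable signals that is closed under the shifts $\upsilon\mapsto\upsilon(t+\cdot)$, $t\ge0$. A controller is a causal rule that produces $u$ from $y$, $\upsilon$ and time. We write $x_{a\upsilon}$ for the closed-loop plant state with $x_{a\upsilon}(0)=a$.

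In the next two definitions, the conditions must hold for all $P\in\mathcal P$, $a,a'\in X$, $\upsilon,\upsilon'\in\mathcal V$ and $t\ge0$, with common constants and comparison functions.

**Definition 2.1 (Safety).** A controller is *safe* if $u(t)\in U$ and $x_{a\upsilon}(t)\in\mathcal C$. It is *safe with margin* $\Delta>0$ if, in addition, there is $T_0$ such that $x_{a\upsilon}(t)\in X_\Delta$ whenever $t\ge T_0$.

For $X=\mathcal C$, safety is forward invariance, and a uniformly strict barrier inequality on the boundary provides a margin.

**Definition 2.2.** The closed loop is *$\delta$-ISpS with offset $c$* [5] if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$,

$$\|x_{a\upsilon}(t)-x_{a'\upsilon'}(t)\|\le\beta(\|a-a'\|,t)+\gamma(\|\upsilon-\upsilon'\|_\infty)+c.\tag{2}$$

It is *$\delta$-ISS* if (2) holds with $c=0$. It is *exponentially $\delta$-ISS* if, for some $C,\kappa>0$,

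$$\|x_{a\upsilon}(t)-x_{a'\upsilon'}(t)\|\le Ce^{-\kappa t}\|a-a'\|+C\operatorname*{ess\,sup}_{0\le s\le t}e^{-\kappa(t-s)}\|\upsilon(s)-\upsilon'(s)\|.\tag{3}$$

Every safe controller satisfies (2) with $c=\operatorname{diam}\mathcal C$, so only smaller offsets carry information. For a time-periodic controller, the two trajectories in (3) share the same clock.

## 3 System Description and Preliminaries

### 3.1 Compact Families of Accessible and Observable Plants

Let $g_0:=f$, and let $g_1,\dots,g_m$ be the columns of $g$. Let $\mathcal L$ be the smallest set of vector fields that contains $g_1,\dots,g_m$ and is closed under $Z\mapsto[g_j,Z]$, $0\le j\le m$. Let $\mathcal O$ be the smallest set of functions that contains the components of $h$ and is closed under $L_{g_j}$, $0\le j\le m$. The following assumptions are in force throughout.

**Assumption 3.1.** The family $\mathcal P$ is compact.

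**Assumption 3.2.** For every $P\in\mathcal P$ and $x\in X$, both $\{Z(x):Z\in\mathcal L\}$ and $\{D\phi(x):\phi\in\mathcal O\}$ have rank $d$.

These are the classical strong accessibility and observability rank conditions [15].

The assumptions cover the system $\dot x_1=x_2$, $\dot x_2=f(x)+g(x)u$, $y=x$ of [5], when $g$ is smooth and invertible and the kernel is smooth, for instance squared-exponential. The $g_j$ and their brackets with the drift span the state space. A closed ball of the kernel's Hilbert space has locally uniform bounds on every derivative and is weakly compact, so it is compact in $C^\infty$. Intersecting it with a closed GP confidence band gives a compact family that contains the true plant with the probability attached to the band.

### 3.2 Rich Inputs

Call a bounded measurable input $u$ *rich* if it has the following property on every subinterval of its domain: if $A_0,\dots,A_m$ are continuous functions and $A_0+\sum_{j\ge1}u_jA_j=0$ almost everywhere, then all the $A_j$ vanish.

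To construct one, choose affinely independent points $u^0,\dots,u^m$ in a closed ball $U_0\subset\operatorname{Int}U$. Enumerate the pairs consisting of a rational interval and an index $i\in\{0,\dots,m\}$. For each pair in turn, choose in the interval a closed nowhere dense set of positive measure, disjoint from the earlier ones, and put $\bar u=u^i$ on it. Put $\bar u=u^0$ elsewhere.

Then $\bar u+\xi$ is rich for every piecewise continuous $\xi$. Indeed, for each $i$, the function $A_0+\sum_j(u^i_j+\xi_j)A_j$ vanishes on a dense set, hence at every continuity point of $\xi$. Affine independence makes all the $A_j$ vanish at these points, and so everywhere.

The variational system along a solution $(x,u)$ of (1) is, with $u_0:=1$,

$$\delta\dot x=\sum_{j=0}^m u_jDg_j(x)\,\delta x+g(x)\,\delta u,\qquad \delta y=Dh(x)\,\delta x.\tag{4}$$

**Proposition 3.3.** *Let $x$ be a solution of $P\in\mathcal P$ that stays in $X$ on $[t_0,t_1]$, $t_0<t_1$, under a rich input $u$.*

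*(i) System (4) is controllable and observable on $[t_0,t_1]$.*

*(ii) Let $\hat x$ be a solution in $X$ of another plant $Q\in\mathcal P$, with the same input and the same output. Then there are invertible matrices $\Theta(t)$ such that, whenever $(\delta x,\delta u,\delta y)$ solves (4), the triple $(\Theta\,\delta x,\delta u,\delta y)$ solves the variational system of $Q$ along $\hat x$.*

*Proof.* (i) If (4) is not controllable, some nonzero solution of $\dot\lambda=-\lambda\sum_ju_jDg_j(x)$ satisfies $\lambda g(x)\equiv0$. For every smooth vector field $Z$,

$$\frac{d}{dt}\lambda Z(x)=\sum_{j=0}^mu_j\,\lambda[g_j,Z](x).$$

Richness and induction give $\lambda Z(x)\equiv0$ for all $Z\in\mathcal L$, contrary to Assumption 3.2.

For every smooth function $\phi$,

$$\frac{d}{dt}\big(D\phi\,\delta x\big)=\sum_{j=0}^mu_j\,D(L_{g_j}\phi)\,\delta x+\sum_{j=1}^m\delta u_j\,L_{g_j}\phi.\tag{5}$$

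If $\delta u\equiv0$ and $\delta y\equiv0$, the same induction gives $D\phi\,\delta x\equiv0$ for all $\phi\in\mathcal O$. Hence $\delta x\equiv0$.

(ii) Regard elements of $\mathcal L$ and $\mathcal O$ as formal expressions. A hat denotes the same expression formed from $Q$ and evaluated at $\hat x(t)$. Differentiating $h=\hat h$ repeatedly along the solutions and using richness gives $\phi=\hat\phi$ for all $\phi\in\mathcal O$. For $Z\in\mathcal L$, the function $L_Z\phi$ is a linear combination of elements of $\mathcal O$ whose coefficients do not depend on the plant. Therefore

$$D\phi\,Z=D\hat\phi\,\hat Z\qquad(\phi\in\mathcal O,\ Z\in\mathcal L).$$

By compactness, there is a finite column $H$ of elements of $\mathcal O$ such that $D\hat H$ has rank $d$ along $\hat x$. Put $\Theta:=(D\hat H)^\dagger DH$. Then $\Theta Z=\hat Z$ for all $Z\in\mathcal L$. The vectors $\hat Z$ span $\mathbb R^d$, so $\Theta$ is invertible. The vectors $Z$ also span $\mathbb R^d$, so $D\phi=D\hat\phi\,\Theta$ for all $\phi\in\mathcal O$.

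Let $\delta\hat x$ solve the variational system of $Q$ with input $\delta u$ and initial value $\Theta(t_0)\delta x(t_0)$. Put $e:=\Theta\,\delta x-\delta\hat x$. Then $D\hat H\,e=DH\,\delta x-D\hat H\,\delta\hat x$. Applying (5) to both plants, the terms in $\delta u$ cancel and

$$\frac{d}{dt}(D\hat H\,e)=\sum_{j=0}^mu_j\,D(L_{\hat g_j}\hat H)\,e.$$

Since $\|e\|$ is at most a constant times $\|D\hat H\,e\|$, Gronwall's inequality gives $e\equiv0$. The variational outputs agree because $Dh=D\hat h\,\Theta$. ∎

### 3.3 Collapsing Pulses

Let $M:=1+\max\{\|f(x)+g(x)u\|:P\in\mathcal P,\ x\in\mathcal C,\ u\in U\}$. Fix $\Delta>0$ and $0<\tau\le\Delta/(4M)$. A solution that starts in $X_{\Delta/2}$ with input in $U$ stays in $X$ for time $2\tau$.

Let $\Xi$ be the space of $\mathbb R^m$-valued functions that vanish on $[0,\tau]$ and are polynomials of degree at most $n_0$ on $(\tau,2\tau]$. The degree $n_0$ is chosen below. Let $\Xi_0$ be the convex set of $\xi\in\Xi$ with $\|\xi\|_\infty\le\operatorname{dist}(U_0,\partial U)$. For these $\xi$, the input $\bar u+\xi$ takes values in $U$.

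For the plant $Q$ started at $a$ with input $\bar u+\xi$, let $E_Q(a,\xi)$ be the state at time $2\tau$, and let $Y_Q(a,\xi)\in L^2(0,2\tau)$ be the output. The restriction of the output to $[0,\tau]$ does not depend on $\xi$, and we denote it by $Y_Q(a)$. These maps are smooth in $(a,\xi)$, and they and their derivatives are jointly continuous in $(Q,a,\xi)$.

**Proposition 3.4.** *There are $n_0$, a radius $c_0\in(0,\Delta/4]$, and maps*

$$\alpha_Q:X_\Delta\times L^2(0,\tau)\to X_{\Delta/2},\qquad k_Q:X_\Delta\times\mathbb R^d\to\Xi_0\qquad(Q\in\mathcal P)$$

*such that, whenever $\|a-z\|<2c_0$,*

$$\alpha_Q(z,Y_Q(a))=a,\qquad E_Q(a,k_Q(z,a))=E_Q(z,0).\tag{6}$$

*The maps are smooth, and Lipschitz on bounded sets. They and their first derivatives are jointly continuous in $Q$ and their arguments.*

*Proof.* Apply Proposition 3.3(i) to the solution from $z$ with input $\bar u$. Observability on $[0,\tau]$ shows that $DY_Q(z)$ is injective. Controllability on $[\tau,2\tau]$ and density of polynomials show that $D_\xi E_Q(z,0)$ is onto for large $n_0$. Surjectivity is an open condition, so one $n_0$ serves the compact set $\mathcal P\times X_\Delta$.

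Put $S:=DY_Q(z)^\dagger$ and $R:=D_\xi E_Q(z,0)^\dagger$, using $L^2$ inner products. The maps

$$G_1(s):=S\big(Y_Q(z+s)-Y_Q(z)\big),\qquad G_2(s,\zeta):=\big(s,\ E_Q(z+s,R\zeta)-E_Q(z,0)\big)$$

vanish at the origin and have invertible derivatives there. By compactness and the inverse function theorem, they have local inverses on neighbourhoods of a size independent of $(Q,z)$, with the stated regularity in the parameters.

Multiply these inverses by fixed smooth cutoffs that equal one near the origin, and call the resulting globally defined maps $\Gamma_1,\Gamma_2$. Define

$$\alpha_Q(z,y):=z+\Gamma_1\big(S(y-Y_Q(z))\big),$$

and let $k_Q(z,a)$ be $R$ applied to the second block of $\Gamma_2(a-z,0)$. If the cutoffs have small supports, the values lie in $X_{\Delta/2}$ and $\Xi_0$. If $c_0$ is then small enough, the cutoffs are inactive for $\|a-z\|<2c_0$, and (6) follows. ∎

A *pulse with model $Q$ and centre $z$* acts on the true plant $P$ in state $a$ as follows. Apply $\bar u$ on $[0,\tau]$ and compute

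$$\hat a:=\alpha_Q(z,Y_P(a)),\qquad \xi:=k_Q(z,\hat a).$$

Then apply $\bar u+\xi$ on $(\tau,2\tau]$. The final state and the *residual* are

$$\begin{aligned}\Pi_{PQ}(z,a)&:=E_P(a,\xi),\\ r_{PQ}(z,a)&:=\|Y_P(a,\xi)-Y_Q(\hat a,\xi)\|_{L^2}+\mathrm{ReLU}(\|\hat a-z\|-c_0).\end{aligned}\tag{7}$$

The residual is computed from the measured output, without knowing $P$ or $a$. By (6), $r_{PP}(z,a)=0$ for $a\in B(z,c_0)$. A small residual certifies contraction, even if $Q$ is far from $P$.

**Proposition 3.5.** *For every $\theta>0$ there is $\eta>0$ such that, for all $P,Q\in\mathcal P$, $z\in X_\Delta$ and $a\in X_{\Delta/2}$,*

$$r_{PQ}(z,a)\le3\eta\quad\Longrightarrow\quad\|D_a\Pi_{PQ}(z,a)\|\le\theta.\tag{8}$$

*Proof.* Both $r$ and $D_a\Pi$ are continuous on the compact set $\mathcal P^2\times X_\Delta\times X_{\Delta/2}$. It therefore suffices to show that $r=0$ implies $D_a\Pi=0$.

Suppose $r=0$. Then $\|\hat a-z\|\le c_0$, so (6) holds near $\hat a$. Moreover, $P$ from $a$ and $Q$ from $\hat a$ give the same output under the rich input $\bar u+\xi$. Let $\Theta$ be given by Proposition 3.3(ii).

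Take a variation $\delta a$ and put $\delta\hat a:=\Theta(0)\delta a$. On $[0,\tau]$,

$$Y_P(a)=Y_Q(\hat a),\qquad DY_P(a)\,\delta a=DY_Q(\hat a)\,\delta\hat a.$$

By the derivative of the first identity in (6), the variation of the estimate caused by $\delta a$ is exactly $\delta\hat a$. The variation of the correction is thus $\delta\xi=D_ak_Q(z,\hat a)\,\delta\hat a$. Using Proposition 3.3(ii) with $\delta u=\delta\xi$, we obtain

$$\Theta(2\tau)\,D_a\Pi_{PQ}(z,a)\,\delta a=DE_Q(\hat a,\xi)(\delta\hat a,\delta\xi).$$

The right side vanishes by the derivative of the second identity in (6). Since $\Theta(2\tau)$ is invertible, $D_a\Pi=0$. ∎

## 4 Exact Incremental Stability with Safety

We now state the main result. The threshold in it is the radius $c_0$ of Proposition 3.4. It is determined by $\mathcal P$, $X$, $U$, $\Delta$ and $\tau$, before any feedback is chosen. It also serves every compact subfamily of $\mathcal P$.

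**Assumption 4.1.** A locally Lipschitz feedback $u=p(y,\upsilon)$ with values in $U$ is safe with margin $\Delta$ and satisfies (2) with an offset $c<c_0$.

**Theorem 4.2.** *Let Assumptions 3.1, 3.2 and 4.1 hold, and let $\varepsilon>0$. There is one time-periodic output feedback controller, whose memory is erased every period, with the following properties for all $P\in\mathcal P$.*

*(i) It is safe, for the same sets $X$, $\mathcal C$ and $U$.*

*(ii) The closed loop is exponentially $\delta$-ISS.*

*(iii) It applies $u=p(y,\upsilon)$ except on intervals of length $2\tau$, which occupy at most a fraction $\varepsilon$ of the time.*

*(iv) If $x^\circ_{a\upsilon}$ is the trajectory under $p$ and $\bar c:=c+\varepsilon+4M\tau$, then $\|x_{a\upsilon}(t)-x^\circ_{a\upsilon}(t)\|\le\bar c+\beta(\bar c,0)$ for all $t\ge0$.*

Property (iv) shows that the response to $\upsilon$ is retained, up to an error controlled by the offset and the pulse length.

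*Proof.* **Step 1: Constants and models.** Choose $T\ge T_0$ so large that

$$\beta(\operatorname{diam}X,T)<\min\{\varepsilon,\,c_0-c\},\qquad 2\tau\le\varepsilon T.$$

Let $\Phi_P(x,\upsilon)\in X_\Delta$ be the state reached from $x\in X$ after time $T$ under $p$. By Gronwall's inequality, $\Phi_P$ is Lipschitz in $(x,\upsilon)$ with a constant $K\ge1$ independent of $P$. It is also uniformly continuous in $P$, uniformly in $(x,\upsilon)$.

Fix $a_0\in X$ and put $z_P(\upsilon):=\Phi_P(a_0,\upsilon)$. By (2),

$$\Phi_P(X,\upsilon)\subset B(z_P(\upsilon),c_0).\tag{9}$$

Take $\eta$ from Proposition 3.5 with $\theta=1/(2K)$. By uniform continuity, there is $\ell\in(0,\Delta/2]$ such that $r_{PQ}(z,a)$ changes by at most $\eta$ when $a$ moves by at most $\ell$.

Recall that $r_{PP}(z_P(\upsilon),\cdot)$ vanishes on the ball in (9). By uniform continuity of $r$ and of $Q\mapsto z_Q(\upsilon)$, a sufficiently fine finite net $Q_1,\dots,Q_J$ of $\mathcal P$ has the following property. For every $P\in\mathcal P$ there is an index $i^*$ such that

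$$r_{PQ_{i^*}}\big(z_{Q_{i^*}}(\upsilon),a\big)\le\eta\qquad\text{for all }\upsilon\in\mathcal V,\ a\in B(z_P(\upsilon),c_0).\tag{10}$$

Extend the list $Q_i$ to $i\in\mathbb Z$ with period $J$.

**Step 2: The controller.** The controller carries a real index $\sigma$. Define

$$w_i(\sigma):=\min\{1,\ \mathrm{ReLU}(\tfrac32-2|\sigma-i|)\}.$$

These weights sum to one, and $w_i(\sigma)=1$ for $|\sigma-i|\le\frac14$. A *round* lasts $T+2\tau$ and consists of three operations.

1. *Regulation.* Apply $p$ for time $T$. Meanwhile simulate each model $Q_i$ from $a_0$, in closed loop with $p$ and the actual external input. Call its final state $z_i$.
2. *Pulse.* Apply $\bar u$ for time $\tau$. From the output $y$ measured during this time, compute $\hat a_i:=\alpha_{Q_i}(z_i,y)$ and $\xi:=\sum_iw_i(\sigma)k_{Q_i}(z_i,\hat a_i)\in\Xi_0$. Complete the pulse with $\bar u+\xi$.
3. *Update.* With $y$ now the output over the whole pulse, put $r_i:=\|y-Y_{Q_i}(\hat a_i,\xi)\|_{L^2}+\mathrm{ReLU}(\|\hat a_i-z_i\|-c_0)$ and set

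$$\begin{aligned}\psi&:=\min\Big\{1,\ \mathrm{ReLU}\big(16\operatorname{dist}(\sigma,\mathbb Z)-1\big)+\sum_iw_i(\sigma)\,\mathrm{ReLU}\big(r_i/\eta-1\big)\Big\},\\ \sigma^+&:=\sigma+\psi^2/16.\end{aligned}\tag{11}$$

When $w_i(\sigma)=1$, the second operation is the pulse with model $Q_i$ and centre $z_i$, and $r_i$ is its residual (7).

*Phase $i$* sets $\sigma=i$ and runs $N$ rounds, where $N$ is chosen in Step 6. A *cycle* runs phases $1,\dots,J$ in order. The controller repeats this cycle, whose length is $T_c:=JN(T+2\tau)$.

The quantities $x^+$, $\sigma^+$ and $\psi$ at the end of a round are Lipschitz functions of the initial pair $(x,\sigma)$ and of the external input. Let $\Lambda\ge1$ be a Lipschitz constant for both $(x^+,\sigma^+)$ and $\psi$, in the norm $\|x\|+|\sigma|$. It can be chosen independently of $P$ and $N$.

**Step 3: Safety and closeness.** A regulation stage that starts in $X$ stays in $\mathcal C$ and ends in $X_\Delta$. The following pulse uses inputs in $U$ and stays in $X$. Induction over rounds proves (i), and (iii) holds by the choice of $T$.

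At the start of each round, both $x_{a\upsilon}$ and $x^\circ_{a\upsilon}$ lie in $X$. By (2), they are within $c+\varepsilon$ when the pulse begins, and hence within $\bar c$ during the pulse. In the next regulation stage, (2) bounds their distance by $\beta(\bar c,0)+c$. They coincide in the first regulation stage. This proves (iv).

**Step 4: The total search is bounded.** Fix $P$ and an index $i^*$ as in (10). In phase $i$, let $j$ be the least integer $j\ge i$ congruent to $i^*$ modulo $J$. If $\sigma\in[j-\frac1{16},j]$, then (9) and (10) give $\psi=0$. An update increases $\sigma$ by at most $\frac1{16}$, so $\sigma$ never exceeds $j$. The values $\psi_0,\dots,\psi_{N-1}$ in any phase therefore satisfy $\sum_k\psi_k^2\le16J$. By the Cauchy–Schwarz inequality,

$$\sum_{k=0}^{N-1}\psi_k\le4\sqrt{JN}.\tag{12}$$

**Step 5: Every phase expands at most subexponentially.** Consider two trajectories of $P$ with the same external input during one phase. Let $(x_k,\sigma_k)$ and $(x'_k,\sigma'_k)$ be their values after $k$ rounds, and put

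$$D_k:=\|x_k-x'_k\|+|\sigma_k-\sigma'_k|,\qquad \ell_0:=\min\{\ell/K,\ 1/8\}.$$

The two trajectories use the same centres $z_i$, because these depend only on the external input. We claim that

$$D_k\le\ell_0\quad\Longrightarrow\quad D_{k+1}\le\big(1+\Lambda(\psi_k+\psi'_k)\big)D_k.\tag{13}$$

If $\psi_k=1$, this follows from the definition of $\Lambda$. If $\psi_k<1$, then (11) gives an integer $i$ with $|\sigma_k-i|<\frac18$ and $r_i<2\eta$. Hence $|\sigma'_k-i|\le\frac14$, and both trajectories use the model $Q_i$ alone. Their states at the start of the pulse are within $K\|x_k-x'_k\|\le\ell$. The segment between these states lies in $X_{\Delta/2}$, and the residual is at most $3\eta$ on it. By (8),

$$\|x_{k+1}-x'_{k+1}\|\le\theta K\|x_k-x'_k\|=\tfrac12\|x_k-x'_k\|.$$

Also $|\psi_k^2-\psi_k'^2|\le(\psi_k+\psi'_k)\Lambda D_k$. Together with (11), this proves (13).

By (12) and (13), $D_k\le e^{8\Lambda\sqrt{JN}}D_0$ up to and including the first index at which $D_k>\ell_0$. If such an index $k$ exists, then

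$$\|x_N-x'_N\|\le\operatorname{diam}X\le AD_k,\qquad A:=\max\{1,\ \operatorname{diam}X/\ell_0\}.$$

Since $\sigma_0=\sigma'_0$, we conclude in either case that

$$\|x_N-x'_N\|\le A\,e^{8\Lambda\sqrt{JN}}\,\|x_0-x'_0\|.\tag{14}$$

**Step 6: One phase contracts exponentially.** In phase $i^*$, Step 4 gives $\sigma_k=\sigma'_k=i^*$ for all $k$. In every round, both pulses start in the ball (9). On this ball $\|D_a\Pi\|\le\theta$, by (8) and (10). So each round at least halves the distance, whatever its size.

Combining this with (14), a whole cycle multiplies the distance by at most

$$2^{-N}\big(A\,e^{8\Lambda\sqrt{JN}}\big)^{J}.$$

The constants $A$, $\Lambda$ and $J$ do not depend on $N$ or $P$. Choose $N$ so that this factor is at most $\frac12$.

**Step 7: Different external inputs.** Let $d_k$ be the distance between $x_{a\upsilon}$ and $x_{a'\upsilon'}$ at time $kT_c$. Let $b_k$ be the essential supremum of $\|\upsilon-\upsilon'\|$ over the following cycle.

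A cycle is a finite composition of causal Lipschitz operations. Hence, at any time in that cycle, the distance is at most a constant $C_1$ times the sum of $d_k$ and the essential supremum of $\|\upsilon-\upsilon'\|$ since the cycle began.

Compare both trajectories with a third one that starts from $x_{a'\upsilon'}(kT_c)$ and is driven by $\upsilon$. This gives $d_{k+1}\le\frac12d_k+C_1b_k$, and therefore

$$d_k\le2^{-k}\|a-a'\|+C_1\sum_{j<k}2^{-(k-1-j)}b_j.$$

Summing a geometric series gives (3) with $\kappa=(\ln2)/(2T_c)$. This proves (ii). ∎

**Remark 4.3 (Smooth probes).** The controller need not use the irregular signal $\bar u$. Steps 2–7 use only admissibility of the pulses, Lipschitz dependence, and the inequalities (8) and (10). Both inequalities can be arranged with room to spare. Keep $\alpha_Q$, $k_Q$ and the predicted outputs fixed, and replace the probe applied to the plant by an $L^1$-close signal with values in $U_0$. Then $r$ and $D_a\Pi$ change uniformly little. Hence the probe may be taken smooth or piecewise constant.

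**Remark 4.4 (Role of the hypotheses).** The offset must be small. Take $\dot x=x-x^3+u$, $y=x$, $|u|\le0.1$ and $X=\mathcal C=[-2,2]$. The feedback $p=0$ is safe with a margin and satisfies (2) with $c=4$. Yet $\{x\ge\frac12\}$ and $\{x\le-\frac12\}$ are invariant under every input.

The theorem also fails if accessibility is lost at one point. Take

$$\dot x=(I+u_1S_1+u_2S_2)x,\qquad y=x,\qquad S_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad S_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},$$

on the unit disc, with $\|u\|\le2$. Assumption 3.2 holds away from the origin. For $0<s<1$, the feedback $p_j=-2x^\top S_jx/\max\{\|x\|^2,s^2\}$ gives $\|x(t)\|\le\max\{e^{-t},s\}$. It therefore achieves the arbitrarily small offset $2s$.

Now take any controller whose input on bounded intervals depends continuously, in $L^1$, on the initial state $a$. Then $x(t)=\Psi_a(t)a$, where $\Psi_a(t)\to\Psi_0(t)$ as $a\to0$ and $\det\Psi_0(t)=e^{2t}$. Thus $\|\Psi_0(t)\|\ge e^t$, which contradicts (3) with $a'=0$.

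The next result needs no incremental hypothesis.

**Corollary 4.5.** *Let $W$ be convex, let $\mathcal P_0\subset\mathcal P$ be compact, and let $p$ be locally Lipschitz with values in $U$. Suppose that, for each $P\in\mathcal P_0$ and each constant input $w\in W$, all closed-loop solutions from $X$ stay in $\operatorname{Int}\mathcal C$ and converge to one asymptotically stable equilibrium $x_P(w)\in\operatorname{Int}X$.*

*Then, for every $\varepsilon>0$, there are $\varrho>0$ and one controller with the following property. Every $Q\in\mathcal P$ within distance $\varrho$ of some $P\in\mathcal P_0$ is safe and exponentially $\delta$-ISS for all measurable $W$-valued inputs. For $\upsilon\equiv w$, its state satisfies $\limsup_{t\to\infty}\|x(t)-x_P(w)\|\le\varepsilon$.*

*Proof.* Fix $(P,w)$ and a small ball in $X$ centred at $x_P(w)$. For some $t_0>0$, all solutions from $X$ lie in its interior during $[t_0,2t_0]$. This persists for nearby $(P,w)$ and then extends to all $t\ge t_0$ by iteration. Hence $x_P(w)$ is continuous and, by compactness, the convergence is uniform.

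Choose $\Delta$ so that all the equilibria lie in $X_{2\Delta}$, and assume $\varepsilon\le\Delta$. Uniform convergence and Gronwall's inequality give $r_1\in(0,\varepsilon/2]$ such that solutions starting within $r_1$ of their equilibrium stay within $\varepsilon/2$ of it. Take $\tau:=r_1/(4M)$, the corresponding $c_0$, and $r_0:=\frac13\min\{c_0,r_1\}$. Choose $T_0>0$ after which all solutions from $X$ are within $r_0/2$ of their equilibrium.

Let $\mathcal V$ consist of the $W$-valued signals with Lipschitz constant at most $s$. For small $s$ and $\varrho$, consider a solution of $Q$ from $X$ with $\upsilon\in\mathcal V$. On $[0,2T_0]$, it stays in $\mathcal C$ and within $r_0/4$ of the solution of $P$ with frozen input $\upsilon(0)$. Decrease $s$ so that $x_P(\upsilon(t))$ moves by at most $r_0/4$ on this interval. Iteration gives

$$\|x(t)-x_P(\upsilon(t))\|\le r_0\qquad(t\ge T_0).$$

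So $p$ is safe with margin $\Delta$. Apply Gronwall's inequality on $[0,t]$ if $t\le2T_0$, and on $[t-T_0,t]$ otherwise. This yields (2) with $c=2r_0<c_0$. Theorem 4.2 therefore applies to the closed $\varrho$-neighbourhood of $\mathcal P_0$ in $\mathcal P$.

Precede the resulting controller by the filter $\dot\zeta=s(\upsilon-\zeta)/(1+\operatorname{diam}W)$, with a fixed initial value in $W$. The filter maps every measurable input into $\mathcal V$ and preserves (3), with different constants.

For $\upsilon\equiv w$, we have $\zeta(t)\to w$. Since $r_0+2M\tau<r_1$, all sufficiently late pulses stay within $r_1$ of $x_P(\zeta(t))$. Comparison with the frozen input in the following regulation stages gives the limiting error bound $\varepsilon/2+r_0\le\varepsilon$. ∎

## 5 Case Study: Two-Link Manipulator with One Motor

We remove the elbow motor and the elbow sensors from a two-link manipulator. Let $q_1,q_2$ be the link angles from the downward vertical, and put $q:=q_1-q_2$. With gravity at the shoulder compensated, the dynamics are

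$$\begin{aligned}I_1\ddot q_1+b\cos q\,\ddot q_2+b\sin q\,\dot q_2^2&=u,\\ I_2\ddot q_2+b\cos q\,\ddot q_1-b\sin q\,\dot q_1^2+V'(q_2)&=\nu\dot q_2,\end{aligned}\qquad y=(q_1,\dot q_1).\tag{15}$$

The torque satisfies $|u|\le u_{\max}$, for any given $u_{\max}>0$. The positive constants $I_1,I_2,b$ and the smooth potential $V$ are unknown. They range over any compact family with $I_1I_2>b^2$ and $V'(0)=0<V''(0)$. The coefficient $\nu\in[-1,1]$ models a velocity-dependent force of unknown sign. We work near the rest state $x_*$ with $q_1=\pi/2$ and $q_2=0$.

*Accessibility.* Use the coordinates $q_1$, $q_2$, $\omega:=\dot q_1$ and $\mu:=I_2\dot q_2+b\omega\cos q$. Then

$$\dot q_2=(\mu-b\omega\cos q)/I_2,\qquad\dot\mu=b\omega\dot q_2\sin q-V'(q_2)+\nu\dot q_2.$$

The input enters only $\dot\omega$, with coefficient $A(q):=I_2/(I_1I_2-b^2\cos^2q)>0$. The rank condition is invariant under feedback, so we may take $\dot\omega=u$ and $g=\partial_\omega$.

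The field $Z_1:=[g,f]$ has $q_1$-component $1$, and $[g,Z_1]=-(b^2/I_2)\sin2q\;\partial_\mu$. The field $Z_2:=[Z_1,[g,Z_1]]$ is a multiple of $\partial_\mu$, with coefficient $2b^2/I_2$ at $x_*$. Hence $[f,Z_2]$ has zero $q_1$-component and nonzero $q_2$-component at $x_*$. The fields $g$, $Z_1$, $Z_2$ and $[f,Z_2]$ are therefore independent there. They lie in the span of $\mathcal L$ by the Jacobi identity.

*Observability.* For the original vector fields, $L_g\omega=A(q)$ and

$$F(q):=L_gL_fA=A'(q)A(q)\big(1+(b/I_2)\cos q\big).$$

Since $A'(\pi/2)=0\ne A''(\pi/2)$, we have $F'(\pi/2)\ne0$. So $q_1$, $\omega$, $F(q)$ and $L_fF=F'(q)\dot q$ have independent differentials at $x_*$.

By compactness, both rank conditions and $V''>0$ hold for the whole family on a small ball $\mathcal C$ around $x_*$.

*Set-point regulation.* Let $\nu=0$ and $p=w-q_1-\dot q_1$, with a saturation that is inactive near $x_*$. The kinetic energy plus $\frac12(q_1-w)^2+V(q_2)$ has derivative $-\dot q_1^2$. Choose a smaller ball $X$ around $x_*$, and $W=[\frac\pi2-w_0,\frac\pi2+w_0]$ with $w_0$ smaller still. Then the rest states $q_1=w$, $q_2=0$ lie in $\operatorname{Int}X$, and solutions from $X$ stay in $\operatorname{Int}\mathcal C$.

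If $\dot q_1\equiv0$, the first equation in (15) becomes $-b\frac{d^2}{dt^2}\sin q=w-q_1$. Boundedness forces $q_1=w$ and $q$ constant, and the second equation then gives $q_2=0$. By LaSalle's principle, Corollary 4.5 applies with $\mathcal P_0=\{\nu=0\}$.

Thus, for every $\varepsilon\in(0,w_0)$, there are $\nu_0>0$ and one controller that make every plant with $|\nu|\le\nu_0$ safe and exponentially $\delta$-ISS. Each set-point $w\in W$ is held with asymptotic error at most $\varepsilon$.

*The clock is necessary.* Fix a plant with $\nu>0$. Consider any time-invariant $C^1$ controller, static or with finitely many states, which may know the plant and its full state. Suppose it makes the closed loop $\delta$-ISS on an open forward invariant set, in which each solution with constant input stays in a compact subset. Suppose also that it holds each set-point inside $\mathcal C$ with asymptotic error at most $\varepsilon<w_0$.

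For constant $w$, every solution approaches its own time shifts. Hence it converges to an equilibrium, which by $\delta$-ISS is unique, stable and continuous in $w$. By the intermediate value theorem, one of these equilibria has $q_1=\pi/2$ and $q_2=0$. There the second equation in (15) linearizes to

$$I_2\,\delta\ddot q_2-\nu\,\delta\dot q_2+V''(0)\,\delta q_2=0,$$

whatever the controller. Its roots have positive real parts, so the equilibrium is unstable, a contradiction. No time-invariant controller of this kind removes the offset, although the periodic controller does.

## 6 Conclusion

For compact families of smooth, strongly accessible and observable control-affine plants, a Lipschitz feedback that is safe with a margin and $\delta$-ISpS with a small offset can be upgraded to a safe, exponentially $\delta$-ISS periodic controller. The upgrade uses the same sensors, actuators, input bounds and prior knowledge. The examples show that the smallness of the offset, the accessibility condition and the clock cannot in general be omitted. The theorem is an existence result: the number of models and the period may be very large, and useful bounds on them remain open.
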